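# What self-taught matching learns: principal components in place of expert priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Priority-Aware one-to-one Matching Algorithm (PAMA) of Zhang, Shi and Huang learns covariate weights from expert-matched pairs. It then teaches itself, by repeatedly adding the closest pair from an unpaired pool and refitting. We ask where this iteration goes, and answer the question for Gaussian covariates and a positive ridge penalty.

Below an explicit critical penalty, the weights converge to the first principal component of the covariates, whatever the experts did. This holds even when the expert pairs are noiseless and the iteration starts from the correct weights. For small penalties we find the exact power law by which the expert information is lost. Above the critical penalty the weights never converge, and their time average is given by a water-filling formula that again does not involve the experts.

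The limits hold almost surely for an infinite pool. They hold in probability when a single pool of $N$ hidden pairs is reused for up to $N^{1-\varepsilon}$ iterations. With probability tending to one, none of those iterations selects a true pair.

**Keywords:** Matching; Self-taught learning; Covariate importance measure; Principal components; Reinforced processes; Phase transition.

## 1. Introduction

Matched comparisons are only as credible as the covariates on which units are matched. Policy experts often know which covariates matter, but they can pair only a few units by hand. PAMA (Zhang, Shi and Huang, 2024) fits a score $\{\beta^T(x-y)\}^2$ to those few pairs and reads $\beta$ as a measure of covariate importance. Its self-taught step enlarges the training set with the unpaired units that the current score finds closest.

The theory in that paper concerns the initial estimate, and the self-taught step is assessed numerically. One might hope that the step refines the experts' weights. One might instead expect it to repeat them, since every imputed pair is chosen to agree with the current estimate.

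We show that in a large pool it does neither. Two effects determine the outcome.

- An imputed pair has almost zero score, so it dilutes the loss in the current direction. When only the ridge penalty is left in the denominator, the criterion rewards variance alone.
- Closest pairs come mostly from the dense center of the score distribution. Their variance along the current direction is halved, which pushes the estimate away from directions it has already used.

The first effect leads to the first principal component. The second destroys convergence when the penalty is large and the two leading variances are within a factor of two.

Section 2 gives an example and Section 3 reviews earlier work. Section 4 states the results, Section 5 evaluates them in the example, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2. Motivating Example

Consider counties described by two independent Gaussian covariates: income, with variance 3, and disease incidence, with variance 2. Suppose the experts match exactly on incidence and ignore income, and let the penalty be $\lambda=1$.

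With many expert pairs, the PAMA criterion is close to $4$ for incidence and $6/7$ for income, so the initial estimate is essentially correct. If the training set is replaced by pairs imputed along incidence, the two values become $2$ and $6/7$, and incidence wins again. The correct answer therefore appears to confirm itself.

This fixed point is unstable. Theorem 4.2 shows that, with probability one, all the weight eventually moves to income.

## 3. Review of Related Methods

Self-training has been analyzed mainly for classification. Oymak and Gulcu (2021) and Frei et al. (2022) show that it can improve a linear classifier in mixture models, where the unlabeled distribution carries the class structure. Unlabeled data can also hurt (Cozman, Cohen and Cirelo, 2003), and Krijthe and Loog (2014) discuss the reinforcement of wrong labels in discriminant analysis. The closest algorithm to PAMA that we know is that of Zhang, Xiang and Gong (2016), who refit a discriminant projection on imputed neighbors across camera views and note the danger of drift. Recovery of hidden pairs under a known distance is studied by Kunisky and Niles-Weed (2022). We know of no earlier limit theorem for an iteration in which a learned score selects its own training pairs.

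The first principal component also appears in the appendix of Zhang, Shi and Huang (2024), in a calculation that treats the two members of a pair as uncorrelated. Here the expert pairs are arbitrary, and imputed pairs agree exactly along a direction that depends on the whole past.

Several of our tools have classical origins. Stochastic approximation of principal components is treated by Oja and Karhunen (1985), and attraction to or repulsion from a process's own past by Benaïm, Ledoux and Raimond (2002). Our monotone quantity is in the spirit of fictitious play (Monderer and Shapley, 1996). For large penalties we use the approachability argument of Blackwell (1956), in a specially chosen inner product. Escape from unstable points through noise goes back to Pemantle (1990) and Brandière and Duflo (1996), and a change of regime at exponent $1/2$ is familiar from urns (Freedman, 1965). We give direct proofs, because our update is discontinuous where eigenvalues cross, its fixed points need not be isolated, and its data are reused.

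## 4. The Limit of the Self-Taught Iteration

### 4.1 The Iteration and the Data

Let $(x_i,y_i)$, $1\le i\le\ell$, be expert-matched control and treated observations in $\mathbb R^p$, with $p\ge2$. For a training set of $n$ pairs, the PAMA criterion is
$$
g_n(\beta)=\frac{n^{-2}\sum_{i\ne j}\{\beta^T(x_i-y_j)\}^2}{n^{-1}\sum_i\{\beta^T(x_i-y_i)\}^2+\lambda|\beta|^2}.
$$
Let $\hat\beta^{(k)}$ be a unit maximizer of $g_{\ell+k}$, with ties resolved by a fixed measurable rule. The control and treated units in the pool that minimize $|\hat\beta^{(k)T}(x-y)|$ are removed from the pool and become pair $\ell+k+1$. This is Algorithm 1 of Zhang, Shi and Huang (2024) with one pair added per iteration.

We write $|\cdot|$ for the Euclidean or spectral norm. For unit vectors, $\operatorname{dist}(a,b)=|aa^T-bb^T|$ is the sine of the angle between them.

**Assumption 1.**

1. The penalty $\lambda>0$ and the expert pairs are fixed and otherwise arbitrary.
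2. The pool consists of $N$ independent couples $(X_a,Y_a)$ from a fixed law, with the pairing hidden. Both marginals are $\mathcal N(0,\Sigma)$.
3. The eigenvalues of $\Sigma$ satisfy $\lambda_1>\lambda_2\ge\dots\ge\lambda_p>0$.
4. Given either member of a couple, the other member and all its projections on unit vectors have uniformly bounded conditional densities.

A common mean, a common covariance and a leading eigengap are also assumed by Zhang, Shi and Huang. Part 4 allows any nondegenerate Gaussian couple. It also allows a mixture with the independent coupling, which represents units whose counterpart is absent.

We use the eigenvectors $e_1,\dots,e_p$ of $\Sigma$ as coordinate axes. Put $q_j=\lambda/(2\lambda_j)$, $P=\operatorname{diag}(q_j)$, and
$$
m_i=\frac{\Sigma^{-1/2}(x_i+y_i)}{\sqrt2},\qquad d_i=\frac{\Sigma^{-1/2}(x_i-y_i)}{\sqrt2},\qquad u_n=\frac{\Sigma^{1/2}\hat\beta^{(n-\ell)}}{|\Sigma^{1/2}\hat\beta^{(n-\ell)}|}.
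$$
With bars denoting averages over the first $n$ pairs, define
$$
H_n=\overline{mm^T}_n-\bar m_n\bar m_n^T+\bar d_n\bar d_n^T-(1-2/n)P,\qquad K_n=\overline{dd^T}_n+P.
$$

**Proposition 4.1.** *The vector $u_n$ maximizes $u^TH_nu/u^TK_nu$. If $s_n$ is the maximum, then*
$$
s_nK_n-H_n\succeq0,\qquad (s_nK_n-H_n)u_n=0. \tag{4.1}
$$

We record the directions used so far in $A_n=n^{-1}\sum_{j=0}^{n-1}u_ju_j^T$, where $u_j=u_\ell$ for $j<\ell$.

### 4.2 Learning from an Infinite Pool

As $N\to\infty$, the selected pair behaves like two independent units conditioned to have equal scores (Theorem 4.4 below). We therefore define the *infinite-pool iteration* by
$$
m_{n+1}\sim\mathcal N(0,I),\qquad d_{n+1}=(I-u_nu_n^T)z_{n+1},\qquad z_{n+1}\sim\mathcal N(0,I), \tag{4.2}
$$
where $m_{n+1}$ and $z_{n+1}$ are independent of each other and of the past $\mathcal F_n$. The critical penalty is
$$
\lambda_*=\frac{2\lambda_1\lambda_2}{2\lambda_2-\lambda_1}\ \text{ if }\lambda_1<2\lambda_2,\qquad \lambda_*=\infty\ \text{ otherwise}.
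$$
Note that $\lambda_*>2\lambda_1$. For $\lambda>2\lambda_1$, let $A_*=\operatorname{diag}(a_j)$, where
$$
a_j=\{2-t_*(q_j-1)\}_+ \tag{4.3}
$$
and $t_*>0$ is the unique number for which $\sum_ja_j=1$.

**Theorem 4.2.** *For the infinite-pool iteration and any expert pairs, the following hold almost surely.*

1. *If $0<\lambda<\lambda_*$, then $\operatorname{dist}(\hat\beta^{(k)},e_1)\to0$.*
2. *If $\lambda\ge\lambda_*$, then $A_n\to A_*$. At $\lambda=\lambda_*$ this matrix is $e_1e_1^T$. For $\lambda>\lambda_*$ it has rank at least two, and $\hat\beta^{(k)}$ does not converge, even up to sign.*

**Theorem 4.3.** *In the same setting, if $0<\lambda<2\lambda_2$, then almost surely*
$$
\operatorname{dist}(\hat\beta^{(k)},e_1)=k^{-\gamma+o(1)},\qquad
\gamma=\frac{\lambda(\lambda_1-\lambda_2)}{2\lambda_1\lambda_2+\lambda(\lambda_1-2\lambda_2)}\in(0,\tfrac12).
$$
*If $2\lambda_2\le\lambda<\lambda_*$, the distance is almost surely at most $k^{-1/2+o(1)}$.*

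Outnumbering the expert pairs does not by itself cause this loss of information. Suppose $\lambda=0$, the expert differences span $\beta_0^\perp$, and the reward at $\beta_0$ is positive. Under (4.2) the loss then vanishes only at $\pm\beta_0$ at every step, so the estimate never moves.

A strict stopping rule offers no protection. Suppose $0<\lambda<\lambda_*$ and we stop when successive estimates are within distance $\Delta_0$. They are almost surely distinct, by Lemma A.1. Hence the stopping time tends to infinity as $\Delta_0\to0$, and the reported weights tend to $\pm e_1$.

### 4.3 Reusing a Finite Pool

In the actual algorithm every direction depends on the entire pool, and each selection reveals that no remaining pair was closer. The conclusions survive this dependence.

**Theorem 4.4.** *Under Assumption 1, fix $\varepsilon\in(0,1)$ and let $N\to\infty$ and $k\to\infty$ with $k\le N^{1-\varepsilon}$.*

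1. *With probability tending to one, none of the first $k$ imputed pairs is a true couple.*
2. *Any fixed number of initial iterations converges in law to the infinite-pool iteration.*
3. *If $\lambda<\lambda_*$, then $\operatorname{dist}(\hat\beta^{(k)},e_1)\to0$ in probability. If $\lambda\ge\lambda_*$, then $A_{\ell+k}\to A_*$ in probability.*

## 5. Numerical Illustration

In the example of Section 2, $\lambda_*=12$ and $\gamma=\lambda/(12-\lambda)$. The table evaluates the formulas above and involves no simulation. Rates omit factors $k^{o(1)}$.

| Penalty $\lambda$ | Behavior of $\hat\beta^{(k)}$ | Limiting diagonal of $A_n$ (income, incidence) |
|---|---|---|
| $0.1$ | tends to income at rate $k^{-1/119}$ | $(1,0)$ |
| $1$ | tends to income at rate $k^{-1/11}$ | $(1,0)$ |
| $3$ | tends to income at rate $k^{-1/3}$ | $(1,0)$ |
| $8$ | tends to income with error at most $k^{-1/2}$ | $(1,0)$ |
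| $24$ | has no limit | $(7/8,\,1/8)$ |

The drift is slow for small penalties. The theorems therefore do not conflict with the gains that Zhang, Shi and Huang observe in short runs on small pools.

## 6. Discussion

After long self-training on a large pool, the PAMA weights describe the covariance of the covariates and carry no information about the experts' priorities. Even a change in the units of measurement can change the limit. When the weights are to be interpreted, the number of iterations should be treated as a tuning parameter and checked against held-out expert pairs.

The analysis has three limitations. First, both groups have the same Gaussian law. Second, the penalty is held fixed and pairs are added one at a time, without PAMA's optional exclusion step. Third, we do not follow the algorithm until it has used a positive fraction of the pool, and at the single value $\lambda=\lambda_*$ we determine only the time average.

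## Appendix A. Collection of Technical Proofs

Constants $C,c>0$ may depend on the fixed quantities in Assumption 1 and on $\varepsilon$, but not on $n$, $k$ or $N$. Put $H=I-P$ and
$$
\delta_n=|H_n-H|+|K_n-(I+P-A_n)|,\qquad \rho_n=|\overline{mm^T}_n-I|+|\bar m_n|^2+|\bar d_n|^2 .
$$
We always have $K_n\succeq q_1I$. The inequality $\lambda<\lambda_*$ is equivalent to $1-2q_1+q_2>0$.

### A.1 Proposition and Lemmas

**Proof of Proposition 4.1.** In the variable $u=\Sigma^{1/2}\beta$, the denominator of $g_n$ is $2u^TK_nu$. Summing over all $i,j$ and subtracting the terms $i=j$ shows that the numerator has matrix
$$
\overline{mm^T}_n-\bar m_n\bar m_n^T+\bar d_n\bar d_n^T+(1-2/n)\overline{dd^T}_n=H_n+(1-2/n)K_n .
$$
Thus $2g_n=1-2/n+u^TH_nu/u^TK_nu$. ∎

We will also use the update formula for a sample covariance. It gives
$$
H_{n+1}=H^\circ+\frac{n}{(n+1)^2}(m_{n+1}-\bar m_n)(m_{n+1}-\bar m_n)^T, \tag{A.1}
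$$
where neither $H^\circ$ nor $K_{n+1}$ depends on $m_{n+1}$.

**Lemma A.1.** *Let pairs be generated by (4.2) from any adapted unit vectors $u_n$.*

*(a) $E\delta_n\le Cn^{-1/2}$, and almost surely $\delta_n+|\bar m_n|+|\bar d_n|\le n^{-1/2+o(1)}$.*

*(b) For adapted $\kappa_n\ge q_1$, let $\chi_n=u_n^T(H_{n+1}-H_n)u_n/\kappa_n$ and $V_n=\sup_{n'\ge n}|\sum_{j=n}^{n'}\chi_j|$. Then*
$$E[V_n\mid\mathcal F_n]\le C(\rho_n+n^{-1/2}).$$
*In particular $EV_n\le Cn^{-1/2}$, and $\sum\chi_n$ converges almost surely.*

*(c) If the $u_n$ are the maximizers, then almost surely, for every $n\ge\ell$, the maximizer $u_{n+1}$ is unique up to sign and differs from $\pm u_n$.*

**Proof.** (a) Up to constants, the four sequences $n\bar m_n$, $n\bar d_n$, $n(\overline{mm^T}_n-I)$ and $n(\overline{dd^T}_n-I+A_n)$ are martingales. Their increments have uniformly bounded moments of each order. Apply Burkholder's inequality and the Borel–Cantelli lemma.

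(b) Expanding the averages gives
$$
|E[\chi_j\mid\mathcal F_j]|\le C(\rho_j+j^{-1})/j,\qquad \operatorname{Var}(\chi_j\mid\mathcal F_j)\le C(1+\rho_j)/j^2 .
$$
For $j\ge n$ we also have $E[\rho_j\mid\mathcal F_n]\le(n/j)\rho_n+Cj^{-1/2}$. Sum the conditional means and apply Doob's inequality to the remainder.

(c) Almost surely $m_{n+1}-\bar m_n$ is not orthogonal to the top generalized eigenspace of $(H^\circ,K_{n+1})$. By (A.1) the top eigenvalue then increases strictly, and by interlacing it becomes simple.

Now take a unit vector $e\perp K_{n+1}u_n$. If $u_{n+1}=\pm u_n$, then (4.1) gives $e^TH_{n+1}u_n=0$. By (A.1) this is a nontrivial polynomial equation in $m_{n+1}$, so it has probability zero. ∎

The next lemma is deterministic and handles large penalties.

**Lemma A.2.** *If $q_1>1$, then for any sequence of added pairs,*
$$
|A_n-A_*|^2\le \frac Cn+\frac C{n^2}\sum_{j=\ell}^{n-1}j\delta_j .
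$$

**Proof.** Let $Q=P-I\succ0$. On symmetric matrices use the inner product $\langle B,B'\rangle=\operatorname{tr}(BQ^{-1}B')$. We claim that
$$
\langle A_n-A_*,\,u_nu_n^T-A_*\rangle\le C\delta_n. \tag{A.2}
$$
The left side is bounded, so we may assume that $\delta_n$ is small. Then $s_n\le-c$. With $t=|s_n|^{-1}-1$,
$$
G:=(s_nK_n-H_n)/|s_n|=A_n-2I+tQ+O(\delta_n).
$$
By (4.1), $G\succeq0$ and $Gu_n=0$. By (4.3), the diagonal matrix $G_*=A_*-2I+t_*Q$ satisfies $G_*\succeq0$ and $G_*A_*=0$. We have
$$
A_n-A_*=G-G_*-(t-t_*)Q+O(\delta_n).
$$
Since $Q$, $A_*$ and $G_*$ are diagonal,
$$
\langle G,u_nu_n^T\rangle=\langle G_*,A_*\rangle=0,\qquad \langle G,A_*\rangle\ge0,\qquad\langle G_*,u_nu_n^T\rangle\ge0 .
$$
Finally $\langle Q,u_nu_n^T-A_*\rangle=\operatorname{tr}(u_nu_n^T-A_*)=0$, which proves (A.2).

Take squared norms in $(n+1)(A_{n+1}-A_*)=n(A_n-A_*)+(u_nu_n^T-A_*)$ and sum over $n$. ∎

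The following lemma gives both the instability of the other principal components and the rate of convergence to the first.

**Lemma A.3.** *Consider the infinite-pool iteration. Fix $q>0$ with $q\ne1$, and an index $i$ with $1-2q+q_i>0$. Put*
$$
s=\frac{1-q}q,\qquad \Gamma=\frac{1-q}{1-2q+q_i}.
$$
*Let $\Omega$ be the event that $s_n\to s$, $A_n-u_nu_n^T\to0$ and $u_{n,i}\to0$. Almost surely on $\Omega$,*
$$
|u_{n,i}|=n^{\Gamma-1+o(1)}\ \text{ if }\Gamma>\tfrac12,\qquad |u_{n,i}|\le n^{-1/2+o(1)}\ \text{ if }\Gamma\le\tfrac12 .
$$

**Proof.** All $o(\cdot)$ terms are pathwise on $\Omega$.

*Step 1: a linear recursion.* Let $\Pi=I-e_ie_i^T$ and
$$
b_n=\sum_{j\le n}m_{j,i}\Pi m_j,\qquad \xi_n=b_n-s\sum_{j\le n}d_{j,i}\Pi d_j .
$$
By Lemma A.1(a), $(s_nK_n-H_n)_{ii}\to s(1+q_i)-(1-q_i)=s/\Gamma$. Also,
$$
n\Pi(H_n-s_nK_n)e_i=b_n-\frac{s_n}s(b_n-\xi_n)+o(\sqrt n).
$$
Row $i$ of (4.1) therefore reads
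$$
s\,u_{n,i}=\frac\Gamma n\Big\{u_n^T\xi_n+o(|\xi_n|+|b_n|+\sqrt n)\Big\}. \tag{A.3}
$$
By (4.2), $\xi_{n+1}-\xi_n=s\,u_{n,i}\Pi u_n+\psi_{n+1}$, where the $\psi_n$ are martingale differences with bounded conditional variances. Hence
$$
\xi_{n+1}=\xi_n+\frac1n\Big\{\Gamma u_nu_n^T\xi_n+o(|\xi_n|+|b_n|+\sqrt n)\Big\}+\psi_{n+1}.
$$

Fix an integer $T\ge2$. On $\Omega$ we have $A_{n+1}-A_n=o(1/n)$. Thus $u_{n'}u_{n'}^T-u_nu_n^T\to0$ uniformly over $n\le n'\le Tn$. Put $\Lambda_n(x)=I+(x^\Gamma-1)u_nu_n^T$ and
$$
Z_{n,T}=1+n^{-1/2}\max_{\ell\le n'\le Tn}\Big(|b_{n'}|+\Big|\sum_{j=\ell+1}^{n'}\psi_j\Big|\Big).
$$
Doob's inequality gives $EZ_{n,T}^2\le C_T$. The discrete Gronwall inequality gives, uniformly over $n\le n'\le Tn$,
$$
\xi_{n'}=\Lambda_n(n'/n)\xi_n+\sum_{j=n+1}^{n'}\Lambda_n(n'/j)\psi_j+o(|\xi_n|+\sqrt n\,Z_{n,T}). \tag{A.4}
$$
Summation by parts bounds the sum in (A.4) by $C_T\sqrt n\,Z_{n,T}$.

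*Step 2: a dichotomy.* For $n=2^j\ge\ell$, let $f_j$ and $h_j$ be the lengths of the components of $\xi_n/\sqrt n$ along $u_n$ and orthogonal to it. Write $Z_j=Z_{n,2}$ and $\alpha=2^{\Gamma-1/2}$. By (A.4),
$$
|f_{j+1}-\alpha f_j|\le CZ_j+o(f_j+h_j),\qquad h_{j+1}\le2^{-1/2}h_j+CZ_j+o(f_j+h_j). \tag{A.5}
$$
Almost surely $Z_j\le j$ for large $j$. If $\Gamma\le1/2$, it follows that $f_j+h_j\le2^{o(j)}$, and (A.3) and (A.4) finish the proof.

Suppose $\Gamma>1/2$. Choose $1<\theta<\min(\alpha,\sqrt2)$ and put $R_j=\sum_l\theta^{-|l-j|}Z_l$. Then
$$Z_j\le R_j,\qquad ER_j\le C,\qquad \theta^{-1}\le R_{j+1}/R_j\le\theta.$$
With $C$ as in (A.5), choose $B$ so that $\alpha-C/B>\theta$ and $2^{-1/2}+C/B<1$.

Assume first that $f_j\ge\max(h_j,BR_j)$ infinitely often. By (A.5), this inequality persists from some $j$ onward, with $f_{j+1}\ge\theta f_j$. Then $Z_j=o(f_j)$, so $f_{j+1}/f_j\to\alpha$. Equations (A.3) and (A.4) give $|u_{n,i}|=n^{\Gamma-1+o(1)}$.

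Let $\Omega'$ be the remaining part of $\Omega$. There, eventually,
$$h_{j+1}/R_{j+1}\le(\theta2^{-1/2}+o(1))h_j/R_j+C.$$
Hence $f_j+h_j\le CR_j$ for large $j$. By Markov's inequality, for every $L>0$,
$$
\limsup_{n=2^j\to\infty}\Pr(\Omega',\ |\xi_n|>L\sqrt n)\le C/L. \tag{A.6}
$$

*Step 3: $\Omega'$ is null.* Take $n$ and $T$ to be powers of two. We claim that, on $\Omega'$ and as $n\to\infty$,
$$
\frac{u_n^T\xi_{Tn}}{T^\Gamma\sqrt n}=\frac{u_n^T\xi_n}{\sqrt n}+\Xi_n+o_P(1),\qquad
\Xi_n=\frac1{\sqrt n}\sum_{j=n+1}^{Tn}(n/j)^\Gamma m_{j,i}\,u_n^T\Pi m_j .
$$
The remainder in (A.4) is negligible by (A.6). The part of $u_n^T\psi_j$ involving $d_j$ has conditional variance at most $C|(I-u_{j-1}u_{j-1}^T)\Pi u_n|^2$. On $\Omega$ this tends to zero uniformly over $n<j\le Tn$, so that part is negligible by Lenglart's inequality. This proves the claim.

Given $\mathcal F_n$ and the coordinates $m_{j,i}$, the variable $\Xi_n$ is Gaussian. On $\Omega'$, its variance is at least $4^{-\Gamma}/2$ outside an event of vanishing probability. Consequently
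$$
\limsup_{n=2^j\to\infty}\Pr(\Omega',\ |\xi_{Tn}|\le L\sqrt{Tn})\le CLT^{1/2-\Gamma},
$$
with $C$ independent of $T$. With (A.6), this gives $\Pr(\Omega')\le C/L+CLT^{1/2-\Gamma}$. Let $T\to\infty$ and then $L\to\infty$. ∎

The last lemma controls the reuse of a finite pool.

**Lemma A.4.** *Run the finite-pool algorithm for $k=\lfloor N^{1-\varepsilon}\rfloor$ iterations. The probability that it selects a true couple tends to zero.*

*Moreover, on an enlarged probability space there are independent standard normal vectors $m'_{n+1},z_{n+1}$, independent of the past at time $n$, such that $d'_{n+1}=(I-u_nu_n^T)z_{n+1}$ satisfies*
$$
E\big(|m_{n+1}-m'_{n+1}|+|d_{n+1}-d'_{n+1}|\big)^4\le CN^{-c},\qquad \ell\le n<\ell+k .
$$

**Proof.** We work in standardized coordinates and write $\tilde O$ for bounds up to powers of $\log N$. Let $t_n=|u_n^Td_{n+1}|$ be the selected gap. Let $\mathcal H_n$ be the history of labels and values of the first $n$ pairs. Set
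$$
M=2\lceil2p/\varepsilon\rceil+2,\qquad \tau_\nu=N^{-2+\nu\varepsilon/(4M)},\qquad \bar t=\tau_M,\qquad r=N^{-2+\varepsilon/2},
$$
and $\eta=Nk\bar t\le N^{-3\varepsilon/4}$.

Call two directions *near* if their distance is at most $r/M$. Let $\nu_n$ be the greatest length of a chain $\ell\le j_1<\dots<j_\nu=n$ whose consecutive directions are near. Call $\mathcal H_n$ *good* if:

- (G1) all imputed units have norm at most $\log N$;
- (G2) $t_j\le\tau_{\nu_j}$ for $\ell\le j<n$;
- (G3) $\sum_{j=\ell}^n\min\{1,r/\operatorname{dist}(u_j,b)\}\le M$ for every unit vector $b$.

A chain of length $M+1$ would lie within distance $r$ of its last member. Thus (G3) implies $\nu_j\le M$ for $j\le n$, and in a good history all gaps are at most $\bar t$.

*Step 1: the law of the next pair.* Fix a good history. Let $\mathbb Q$ be the product law under which intact couples have their original distribution, and a unit whose partner was removed has its conditional distribution given that partner.

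The remaining units have law $\mathbb Q$ conditioned on the following constraints. For every control–treated pair with a remaining member, its difference $d$ avoids each slab $\{|u_j^Td|<t_j\}$, $j<n$, for which both members were available at step $j$. Let $\mathcal B$ be the union of all these slabs.

For $0\le t\le\bar t$, let $\mathcal E_t$ be the event that the constraints hold and all remaining pairs have $|u_n^Td|\ge t$. The conditional survival function of $t_n$ is $S(t)=\mathbb Q(\mathcal E_t)/\mathbb Q(\mathcal E_0)$.

The remaining members of one couple are subject to $O(Nk)$ slab constraints, each of width $O(\bar t)$. By Assumption 1, whatever the values of the other units, they violate one with $\mathbb Q$-probability $O(\eta)$. This has two consequences. Deleting from $\mathcal E_t$ the constraints on one or two couples multiplies its probability by $1+O(\eta)$. Conditionally on the reduced event, the law of any other couple is at most $1+O(\eta)$ times its $\mathbb Q$-law.

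Let $f_{ab}$ be the $\mathbb Q$-density of $(X_a,Y_b)$. The density for selecting this pair at $(x,y)$, with gap $t\le\bar t$, is
$$
f_{ab}(x,y)\frac{\mathbb Q(\mathcal E_t\mid X_a=x,Y_b=y)}{\mathbb Q(\mathcal E_0)}\le(1+O(\eta))f_{ab}(x,y)S(t). \tag{A.7}
$$

Call the pair *regular* if $a\ne b$ and both couples are intact. Call $(x,y)$ *admissible* if $d\notin\mathcal B$ and $x,y$ satisfy their constraints with removed units. For regular pairs and admissible values, (A.7) is an equality up to a factor $1+O(\eta)$. Indeed, given the reduced event, $x$ and $y$ conflict with other couples with probability $O(\eta)$, and their two partners violate a constraint with probability $O(\eta)$.

There are $(1-o(1))N^2$ regular pairs, and for each of them $f_{ab}$ is standard Gaussian. There are $O(Nk)$ other pairs. By (A.7), one of those is selected with gap at most $\bar t$ with probability $O(\eta)$. For true couples the corresponding bound is $O(N\bar t)$.

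Let $\mu_t$ be the standard Gaussian law of $(m,d)$ conditioned on $|u_n^Td|=t$, and put $\omega(t)=\mu_t(d\in\mathcal B)$. Under $\mu_t$, the vector $m$ is standard normal and independent of $d$, so the constraints with removed units fail with probability $O(\eta)$. Summing over regular pairs gives
$$
-S'(t)\ge cN^2\{1-\omega(t)-C\eta\}S(t)\quad\text{for almost every }t\le\bar t. \tag{A.8}
$$

*Step 2: the gaps stay small.* The slab from step $j$ has $\mu_t$-measure at most $t_j/\operatorname{dist}(u_j,u_n)$. By (G3), directions that are not near $u_n$ contribute at most $M^2\bar t/r=M^2N^{-\varepsilon/4}$ to $\omega(t)$.

At most $M$ earlier directions are near $u_n$, and each has $t_j\le\tau_{\nu_n-1}$. Its slab has standard Gaussian measure at most $t_j$, so it contributes at most $Ct_j$ to $\int_0^{\bar t}\omega(t)\,dt$. Therefore $\int_0^{\tau_{\nu_n}}\omega(t)\,dt=o(\tau_{\nu_n})$, and (A.8) gives
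$$
\Pr(t_n>\tau_{\nu_n}\mid\mathcal H_n)\le\exp(-cN^{\varepsilon/(4M)}). \tag{A.9}
$$

*Step 3: the directions stay spread out.* Let $J_n$ be the event that $\mathcal H_n$ is good, $t_n\le\bar t$, and both new units have norm at most $\log N$. We claim that, for a unit vector $b$ and $r\le a\le1$,
$$
\Pr(J_n,\ \operatorname{dist}(u_{n+1},b)\le a\mid\mathcal H_n)=\tilde O(N^2\bar t\,ka). \tag{A.10}
$$

On $J_n$, the quantities $|H_{n+1}|$, $|K_{n+1}|$ and $|s_{n+1}|$ are $\tilde O(1)$. Fix $d_{n+1}$ and choose a unit vector $e\perp K_{n+1}b$. Since $b^TK_{n+1}b\ge q_1$, we have $\operatorname{dist}(e,b)\ge q_1/|K_{n+1}|$.

If $\operatorname{dist}(u_{n+1},b)\le a$, then (4.1) gives $e^TH_{n+1}b=\tilde O(a)$. By (A.1), the product
$$
e^T(m_{n+1}-\bar m_n)\cdot b^T(m_{n+1}-\bar m_n)
$$
then lies in a specified interval of length $\tilde O(ka)$. The part of $[-L,L]^2$ on which the product of the coordinates lies in an interval of length $h$ has area $O(h\log(2+L^2/h))$. Thus $m_{n+1}$ is confined to a set of volume $\tilde O(ka)$.

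The possible values of $d_{n+1}$ have volume $\tilde O(\bar t)$, and (A.7) bounds the joint density by $CN^2$. This proves (A.10).

Now fix $b$ and put $D_n=\mathbf 1_{J_n}\min\{1,r/\operatorname{dist}(u_{n+1},b)\}$. Integrating (A.10) gives, for large $N$,
$$
E[D_n\mid\mathcal H_n]=\tilde O(N^2\bar t\,kr)\le N^{-\varepsilon}/k .
$$
Since $0\le D_n\le1$, iterated conditioning gives $E\,N^{\varepsilon\sum_nD_n}\le(1+1/k)^k\le3$. So $\sum_nD_n\le\lceil2p/\varepsilon\rceil$ except with probability $3N^{-2p}$.

Take a union bound over an $r$-net of $O(N^{2p-2})$ directions. Moving $b$ by at most $r$ changes each term of (G3) by at most a factor of two, and the term $j=\ell$ is at most one. With (A.9) and the Gaussian tail bound, this shows that all histories are good with probability $1-O(N^{-1})$.

*Step 4: coupling.* By Step 1, a true couple is selected with total probability $O(kN\bar t+N^{-1})\to0$.

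Apply (A.10) one step earlier, with $b$ running over the earlier directions. It shows that, except with probability $O(N^{-\varepsilon})$, the history $\mathcal H_n$ is good and no earlier direction is near $u_n$. In that case $\omega(t)\le M^2N^{-\varepsilon/4}$ for all $t\le\bar t$. Step 1 and (A.9) then put the conditional law of the next pair within total variation $O(N^{-\varepsilon/4})$ of a mixture of the laws $\mu_t$, $t\le\bar t$.

Under every $\mu_t$, the vector $(m,(I-u_nu_n^T)d)$ has exactly the law (4.2). At each step construct $(m'_{n+1},d'_{n+1})$ by maximal coupling, using only $\mathcal H_{n+1}$ and independent randomization. This reveals nothing further about the remaining pool. Add an independent normal component along $u_n$ to obtain $z_{n+1}$.

The coupling error exceeds $\bar t$ with probability $O(N^{-\varepsilon/4})$. Its eighth moment is $\tilde O(1)$, since this is true of the largest norm in the pool. The Cauchy–Schwarz inequality completes the proof. ∎

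### A.2 Theorems

**Proof of Theorem 4.2.** We distinguish three cases.

**(i) The case $q_1>1$.** Lemmas A.1 and A.2 give $A_n\to A_*$. By (4.3), $A_*$ has rank one exactly when $q_2-1\ge2(q_1-1)$, that is, when $\lambda\le\lambda_*$. If its rank is larger, $u_nu_n^T$ cannot converge.

If $\lambda<\lambda_*$, then $(H_n,K_n)$ converges to $(H,\,I+P-e_1e_1^T)$. The generalized eigenvalues of this limit are $(1-q_1)/q_1$ and $(1-q_j)/(1+q_j)$ for $j\ge2$. The first is strictly largest because $1-2q_1+q_2>0$. Hence $\operatorname{dist}(u_n,e_1)\to0$.

**(ii) The case $q_1=1$.** Here $H\preceq0$, with kernel spanned by $e_1$. Thus $|s_n|\le\delta_n$. When $\delta_n\le1$, (4.1) gives $|Hu_n|\le C\delta_n$. Therefore
$$
\operatorname{dist}(u_n,e_1)\le C\delta_n. \tag{A.11}
$$

**(iii) The case $q_1<1$.**

*Step 1: the criterion converges.* Put $w_n=u_n^T\overline{dd^T}_nu_n$ and $\kappa_n=u_n^TK_nu_n-w_n/(n+1)\ge q_1$. Since $u_n^Td_{n+1}=0$, we have $u_n^TK_{n+1}u_n=\kappa_n$. Using $u_n$ as a trial vector at time $n+1$ gives
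$$
s_{n+1}\ge s_n+\frac{s_nw_n}{(n+1)\kappa_n}+\chi_n. \tag{A.12}
$$
The trial vector $e_1$ gives
$$\liminf s_n\ge\underline s:=\frac{1-q_1}{1+q_1}>0.$$
Almost surely $s_n$ and $\kappa_n$ are bounded and $\sum\chi_n$ converges. So (A.12) shows that $s_n$ has a limit $s\ge\underline s$, that $\sum w_n/n<\infty$, and that $s\ge s_n-V_n$ for large $n$.

*Step 2: $s>\underline s$ almost surely.* For $j>\ell$ write $d_{j,1}=(1-u_{j-1,1}^2)^{1/2}\zeta_j$, where the $(m_j,\zeta_j)$ are independent standard normal vectors. For a large constant $B$, let
$$
E_n=\Big\{\rho_n\le n^{-1/2},\ \ n^{-1}\sum_{j=\ell+1}^n\zeta_j^2\le1-Bn^{-1/2}\Big\}.
$$
We have $|\bar m_n|^2+|\bar d_n|^2=o(n^{-1/2})$ almost surely. The central limit theorem and the Hewitt–Savage law, applied to the partial sums of $(m_jm_j^T,\zeta_j^2)$, therefore show that $E_n$ occurs infinitely often almost surely.

On $E_n$, for large $n$,
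$$s_n\ge (H_n)_{11}/(K_n)_{11}\ge\underline s+cBn^{-1/2},$$
with $c$ independent of $B$. On $\{s=\underline s\}$, the event $F_n=E_n^c\cup\{V_n\ge cBn^{-1/2}\}$ thus holds for all large $n$. Lévy's zero–one law, applied to each $\bigcap_{n\ge n_0}F_n$, gives $\Pr(F_n\mid\mathcal F_n)\to1$ on $\{s=\underline s\}$.

On $E_n$, however, Lemma A.1(b) gives $\Pr(F_n\mid\mathcal F_n)\le C/B\le1/2$. Hence $\Pr(s=\underline s)=0$. With $q=1/(1+s)$, the inequality $s>\underline s$ reads
$$
1-2q+q_1>0. \tag{A.13}
$$

*Step 3: the direction approaches an eigenspace.* Since $\sum w_n/n<\infty$, there are indices $n'=n'(n)$ with $n'/n\to1$ and $w_{n'}\to0$. Then $u_{n'}^TA_{n'}u_{n'}\to1$. As $A_{n'}$ is positive semidefinite with trace one, and $A_n-A_{n'}\to0$, we obtain $A_n-u_{n'}u_{n'}^T\to0$.

Every limit point of $A_n$ therefore has the form $vv^T$. Passing to the limit in (4.1) along the indices $n'$ gives $Gv=0$, where
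$$G=s(I+P-vv^T)-H.$$
This equation says $Pv=qv$, so $q$ is one of the $q_j$. On $v^\perp$ the matrix $G$ equals $\{(1-2q)I+P\}/q$, which is positive definite by (A.13). Passing to the limit in (4.1) along the indices $n$ now shows that
$$
A_n-u_nu_n^T\to0,\qquad (P-qI)u_n\to0 .
$$

*Step 4: the eigenspace is the first one.* Fix a value $q=q_j\in(q_1,1)$ satisfying (A.13). On the event that this value occurs, $u_{n,1}\to0$. Lemma A.3 applies with $i=1$ and
$$
\Gamma=\frac{1-q}{(1-q)-(q-q_1)}>1 .
$$
It gives $|u_{n,1}|\to\infty$, so the event is null. Hence $q=q_1$ almost surely, and $\operatorname{dist}(u_n,e_1)\to0$.

In all cases $\operatorname{dist}(\hat\beta^{(n-\ell)},e_1)$ and $\operatorname{dist}(u_n,e_1)$ are within constant factors of each other, which completes the proof. ∎

**Proof of Theorem 4.3.** If $q_1=1$, use (A.11) and Lemma A.1(a).

Otherwise, Theorem 4.2 shows that $u_nu_n^T$ and $A_n$ tend to $e_1e_1^T$, and hence $s_n\to(1-q_1)/q_1$. Lemma A.3 therefore applies almost surely to each $i\ge2$, with
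$$
\Gamma_i=\frac{1-q_1}{1-2q_1+q_i}.
$$
We have $\Gamma_i>1/2$ exactly when $q_i<1$. If $\lambda\ge2\lambda_2$, this happens for no $i\ge2$, which gives the second assertion. If $\lambda<2\lambda_2$, the largest exponent is $\Gamma_2>1/2$, and
$$1-\Gamma_2=\frac{q_2-q_1}{1-2q_1+q_2}=\gamma .\qquad ∎$$

**Proof of Theorem 4.4.** Part 1 is contained in Lemma A.4.

For part 2, run an infinite-pool iteration with the vectors $(m'_n,z_n)$ of that lemma. By Lemma A.1(c), its maximizing line is almost surely a continuous function of the data at the realized point. Induction shows that the pairs in the two iterations differ by $o_P(1)$ over any fixed number of steps.

For part 3, build $H'_n$ and $K'_n$ from the expert pairs and the vectors $(m'_j,d'_j)$. Lemma A.1(a) and (b) apply to these matrices with the finite-pool directions $u_n$. By Lemma A.4 and the Cauchy–Schwarz inequality, after decreasing $c$,
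$$
E|H_n-H'_n|+E|K_n-K'_n|\le CN^{-c},
$$
$$
E|(H_{n+1}-H_n)-(H'_{n+1}-H'_n)|\le CN^{-c}/n .
$$
In particular $E\delta_n\le C(n^{-1/2}+N^{-c})$. When $q_1\ge1$, Lemma A.2 and (A.11) now give the result as in cases (i) and (ii) above.

Let $q_1<1$, and define $w_n$ and $\kappa_n$ as before. Now $u_n^TK_{n+1}u_n=\kappa_n+t_n^2/(n+1)$, where $t_n\le|d_{n+1}-d'_{n+1}|$. Thus (A.12) holds with $\chi_n$ computed from $H'_n$, up to an error of expected absolute value at most $CN^{-c}/n$.

Fix $n_0$. As long as $s_n$ remains positive, it can fall below $s_{n_0}$ by at most $V_{n_0}$ plus the sum of the absolute errors. This total has expectation at most
$$C(n_0^{-1/2}+N^{-c}\log N).$$
By part 2 and Theorem 4.2, $s_{n_0}\to(1-q_1)/q_1>0$ in probability as $N\to\infty$ and then $n_0\to\infty$. By induction on $n$, with probability tending to one in this double limit, $s_n$ does remain positive up to $n=\ell+k$. It follows that
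$$s_{\ell+k}\ge\frac{1-q_1}{q_1}-o_P(1).$$

Finally, $K_n\succeq P$ and $s_n>0$ imply
$$
u_n^TPu_n\le\frac{1+\delta_n}{1+s_n}.
$$
At $n=\ell+k$ the right side is at most $q_1+o_P(1)$. Since $q_1<q_2$, we conclude that $\operatorname{dist}(u_{\ell+k},e_1)\to0$ in probability. ∎
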